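# Optimal Weighting of Incomplete Multivariate Data in Rank-Based Inference: Sharp Sample Size Requirements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Questionnaire studies record many ordinal items, and different subjects leave different items unanswered. Available-case estimators of nonparametric effect sizes ignore the correlations among items and can lose an arbitrarily large factor in variance. The best linear weighting depends on unknown covariances, and with $d$ items and two treatments it has to be learned for up to $2^{2d}-1$ missing patterns. We determine how many subjects this takes, under a pairwise overlap condition that requires neither complete cases nor repeated patterns. A polynomial-time rank estimator matches the best bounded weighting, for every distribution, as soon as $n/d^{3/2}\to\infty$. No estimator can do so with fewer subjects. When the covariance is nondegenerate and the optimal weights have length at most $B$, the necessary and sufficient sample size has order $d^{3/2}\min(B,\sqrt d)$. No logarithmic factors occur. A Wald-type test is derived from the theory.

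*Keywords:* Nonparametric effect size measure; Non-monotone missing data; Generalized least squares; Minimax rate; Rank test

## 1. Introduction

Outcomes in clinical and behavioural studies are often batteries of ordinal items. Treatment effects on such items are naturally described by Wilcoxon–Mann–Whitney effects. Item nonresponse is common, and with a long questionnaire it is possible that no subject is complete and that no two subjects share a missing pattern. Since the items are correlated, the answered items carry information about the unanswered ones.

Brunner and Munzel [1] developed inference on the effect for two independent samples. Brunner et al. [2] treated several variables, and Konietschke et al. [3] treated incomplete pairs. Fong et al. [4] studied how to weight the paired and unpaired observations of a single variable. Cui and Harrar [5] allowed $d$ variables and arbitrary missing patterns; see Dobler et al. [6] for a recent resampling approach. The estimators in [5, 6] estimate each marginal distribution from its own observations. Cui and Harrar suggest that a weighting which uses the correlations would be more accurate, and they leave this open.

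For means with known covariance, the best linear weighting is generalized least squares; see Hartley and Hocking [7] and Schaden and Ullmann [8]. Robins et al. [9] characterized the nonlinear efficiency bound. Berrett [10] attained it by gradient descent under smoothness conditions, and Xu et al. [11] gave a closed-form approximation. These efficiency results keep the dimension fixed and require a positive fraction of complete cases. Growing dimension has been studied for two nested patterns by Zhang et al. [12], and for regression coefficients by Risebrow and Berrett [13]. For prediction, Ayme et al. [14] fit each pattern separately, at a cost that can be exponential in $d$.

This paper finds the sample size needed to learn the weighting for all patterns at once. For bounded weights it is $d^{3/2}$. This exceeds the order $d$ needed for one regression, but is below the order $d^2$ at which the covariance matrix can be estimated consistently in operator norm over the model. The upper bound uses a stochastic gradient in which each subject updates the weights of all other subjects, whatever their patterns. The lower bound applies to all estimators, including nonlinear ones.

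Section 2 gives two examples. The model and the optimal weights are described in Section 3. Section 4 contains the estimator and the matching bounds, and Section 5 the test. Limitations are discussed in Section 6. The longer proofs are in the Appendix.

## 2. Motivating Examples

Take one variable, with a third of the subjects paired and a third observed under each treatment alone. Suppose the two rank scores defined in Section 3 have equal variances and correlation $\varrho$. The asymptotic variance of the estimator in [5] is then $(2-\varrho)^2/\{4(1-\varrho)\}$ times that of the best weighting. This factor exceeds 3 at $\varrho=0.9$ and is unbounded as $\varrho\to1$. For the 23-item asthma questionnaire that motivates [5], the corresponding weights range over $2^{46}-1$ possible patterns.

The second example explains the exponent informally. Suppose there are $K$ useful subscores, each a contrast of about $d/K$ items. Each must be regressed on about $d$ further items, and each is fully observed for $n/K$ subjects. If part of a contrast is missing, a common factor in its items no longer cancels, and the subject retains only a fraction $K/d$ of the information. Each regression thus has effective sample size $n/K+nK/d$. At $K=\sqrt d$ this is of order $n/\sqrt d$, and it must exceed $d$.

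## 3. Statistical Model and Hypothesis

Put $D=2d$, and let $X_1,\dots,X_n$ be i.i.d. vectors in $\mathbb R^D$ with an arbitrary law $P$. Coordinates $l$ and $l+d$ hold variable $l$ under the two treatments. They are called partners, and $j'$ denotes the partner of $j$. Subject $i$ is observed on a fixed set of coordinates $S_i$. Data missing completely at random are covered by conditioning on the design $(S_1,\dots,S_n)$. Write $n_{jk}=\#\{i:j,k\in S_i\}$ and $n_j=n_{jj}$.

**Assumption 3.1.** $\ \max_j n/n_j\le N_0$ and $D^{-2}\sum_{j,k:\,n_{jk}>0}n/n_{jk}\le N_0$.

The first condition is that of [5]. The second holds if every pair of coordinates is observed together either never or by at least $n/N_0$ subjects.

Let $\chi(x)=0,\frac12,1$ for $x<0$, $x=0$, $x>0$, and let $F_j(x)=E\chi(x-X_{1j})$. The effect of variable $l$ is $p^{(l)}=\int F_l\,dF_{l+d}$, and the hypothesis of no effect is $p^{(l)}=\frac12$. Fix $l$ and write $p=p^{(l)}$. The estimator of [5] is
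$$\hat p=\frac1{n_ln_{l+d}}\sum_{i:\,l\in S_i}\ \sum_{k:\,l+d\in S_k}\chi(X_{k,l+d}-X_{il}).$$

Define the rank scores $Y_{ij}=F_{j'}(X_{ij})-\int F_{j'}dF_j$ and their covariance matrix $\Sigma=EY_iY_i^\top$. Let $a=e_{l+d}-e_l$, a difference of unit vectors. The available-case weights are $w^0_{ij}=1(j\in S_i)\,a_jn/n_j$.

An *array* is a family of vectors $u_i\in\mathbb R^D$ with $u_i$ supported on $S_i$. It is *centered* if $\sum_iu_i=0$. For a centered array put
$$L(u)=\frac1n\sum_i(w_i^0+u_i)^\top Y_i,\qquad v(u)=n\operatorname{Var}L(u).$$
These are the errors of all weightings of the observed scores that are unbiased whatever the means of the scores. With $|\cdot|$ the Euclidean norm, the best variance among bounded weightings is
$$v_B=\min\{v(u):u\text{ centered},\ \max_i|u_i|\le B\}.$$

If $\Sigma\succeq\lambda I$ with $\lambda>0$, let $\Sigma_i^-$ be the inverse of the $S_i\times S_i$ block of $\Sigma$, padded with zeros. The generalized least squares weights are given by
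$$J=\frac1n\sum_i\Sigma_i^-,\qquad\nu=J^{-1}a,\qquad w_i^*=\Sigma_i^-\nu,\qquad u^*=w^*-w^0.$$

**Proposition 3.1.** *Under Assumption 3.1, $v(0)\le N_0$, and the following hold with $C=C(N_0)$.*

1. *$\hat p-p=L(0)+R$, where $ER^2\le C/n^2$ and $|E\{L(u)R\}|\le C\sqrt{v(u)}/n^2$.*
2. *If $\Sigma\succeq\lambda I$, then $u^*$ minimizes $v$, with value $v^*=a^\top J^{-1}a$. Moreover $|\nu_j|\le N_0$ for all $j$, and*
$$|u_i^*|\le|\nu|/\lambda+2N_0\le2N_0\sqrt D/\lambda.\tag{1}$$

*Proof.* The bound on $v(0)$ follows from $\Sigma_{jj}\le\frac14$.

By Hoeffding's decomposition, $R$ is the double average defining $\hat p$ with $\chi$ replaced by its bounded degenerate part. A term with $i\ne k$ is orthogonal to every function of one subject, and to the terms of every other unordered pair. The terms with $i=k$ contribute a variable of size at most $C/n$ and variance at most $C/n^3$. This proves part 1.

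The array $u^*$ is centered, and
$$w_i^{*\top}\Sigma x=\nu^\top x\quad\text{for every $x$ supported on }S_i.\tag{2}$$
This gives optimality and the value $v^*$. The same argument with $e_j$ in place of $a$ gives $(J^{-1})_{jj}\le N_0$. Hence $\nu_j^2\le(J^{-1})_{jj}v^*\le N_0^2$, and (1) follows because $\lambda\le\frac14$. ∎

For a given design, let $\mathcal P(\lambda,B)$ be the set of laws with $\Sigma\succeq\lambda I$ and $\max_i|u_i^*|\le B$. We have $\lambda|w_i^*|^2\le\operatorname{Var}(w_i^{*\top}Y_i)$, and these variances average to $v^*$. Thus $B$ is bounded whenever no subject contributes more than a fixed multiple of the average variance. The largest eigenvalue of $\Sigma$ may be of order $d$, as it is when the items share a common factor.

## 4. Finite-Sample Theory

### 4.1 Effect Size Estimator

For a set $U$ of subjects, let $P_U$ restrict an array to $U$ and then subtract from each observed entry the mean of the observed entries in its coordinate. This is the orthogonal projection onto the centered arrays on $U$, and $P_HP_U=P_H$ for $H\subseteq U$. Call $U$ *regular* if each coordinate is observed by at least $n/(10N_0)$ of its members.

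**Estimation Procedure 4.1.** Given $1\le B\le N_0\sqrt D$ and $\lambda\ge0$, put
$$\varepsilon=\frac{BD^{3/2}}n,\qquad h=\frac B{\sqrt D},\qquad\gamma_t=\lambda t+n\sqrt\varepsilon,\qquad\eta_t=\frac4{\gamma_{t+1}}.$$
Order the subjects at random, and let $H$ consist of the last $\lceil n/2\rceil$.

1. The first $\lfloor n/4\rfloor$ subjects form a pilot sample. Compute from it the normalized empirical distribution functions $\hat F_j$, and set $\hat Y_{ij}=\hat F_{j'}(X_{ij})-\int\hat F_{j'}d\hat F_j$. Let $\hat\sigma_j\in\mathbb R^D$ have as $k$th entry the mean of $\hat Y_{ij}\hat Y_{ik}$ over the pilot subjects observing both coordinates, or 0 if there are none.

2. Let $U_0$ be the remaining subjects and $u^0=0$. At step $t$, remove the first member $I$ of $U_t$ to obtain $U_{t+1}$. With $w_i=w_i^0+u_i^t$, compute
$$\Gamma_j=\frac1{|U_t|}\sum_{i\in U_t:\,j\in S_i}w_iw_i^\top,\qquad\Omega_j=(\Gamma_j+hI_D)^{-1},$$
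$$g_{ij}=w_i^\top\Omega_j\big\{1(j\in S_I)\,w_I(w_I^\top\hat Y_I)\hat Y_{Ij}+h\hat\sigma_j\big\},\qquad i\in U_t,\ j\in S_i.\tag{3}$$
Project each $u_i^t-\eta_tg_i$ onto the ball of radius $11N_0B$, and apply $P_{U_{t+1}}$ to obtain $u^{t+1}$. Stop at the time $T$ with $U_T=H$.

3. On $H$, set $\hat u=\sum_{t<T}\alpha_tP_Hu^t$, where $\alpha_t=\gamma_t/\sum_{s<T}\gamma_s$. If the pilot sample or $H$ is not regular, set $\hat u=0$.

Repeat these steps with the order reversed and $H$ replaced by its complement. The estimator is
$$\tilde p=\hat p+\frac1n\sum_{i=1}^n\hat u_i^\top\hat Y_i,$$
where $\hat u_i$ and $\hat Y_i$ come from the run in which $i\in H$. We take $\hat Y_i=0$ if the pilot sample of that run is not regular.

The estimator depends on the data only through ranks, and it costs $O(n^2D^3)$ operations when $n\ge D$. Formula (3) estimates $(\Sigma w_i)_j$. It relies on the new subject in the few directions where the current weights concentrate, and on pairwise covariances in the others. Cross-fitting is borrowed from Schick [15], and the weighted averaging of iterates from Lacoste-Julien et al. [16].

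### 4.2 Upper Bound

**Theorem 4.1.** *Under Assumption 3.1, $E\tilde p=E\hat p$. There are constants $c,C>0$ such that the following hold whenever $\varepsilon\le c$.*

1. *If the procedure uses $\lambda=0$, then for every law $P$,*
$$nE(\tilde p-p)^2\le v_B+C\sqrt\varepsilon.$$
*Here $c$ and $C$ depend only on $N_0$ and $B$.*

2. *If the procedure uses $\lambda>0$, then for every $P\in\mathcal P(\lambda,B)$,*
$$nE(\tilde p-p)^2\le v^*+C\varepsilon\qquad\text{and}\qquad nE\{\tilde p-p-L(u^*)\}^2\le C\varepsilon.$$
*Here $c$ and $C$ depend only on $N_0$ and $\lambda$.*

*Proof.* See Appendix A.1. ∎

### 4.3 Lower Bound

For a given design, define the minimax excess risk
$$\mathcal R(\lambda,B)=\inf_{\check p}\ \sup_{P\in\mathcal P(\lambda,B)}\big\{nE(\check p-p)^2-v^*\big\},$$
where the infimum is over all estimators, randomized or not.

**Theorem 4.2.** *There are absolute constants $\lambda_0,B_0,d_0,c_0,c_1>0$ with the following property. For $d\ge d_0$, in each case below some design satisfies Assumption 3.1 with $N_0=11$ and the stated inequality.*

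1. *If $d\le n\le c_0d^3$, then $\mathcal R(\lambda_0,B_0)\ge c_1\min(1,d^{3/2}/n)$.*
2. *If $B_0\le B\le\sqrt d$ and $Bd\le n\le c_0Bd^{3/2}$, then $\mathcal R(\lambda_0,B)\ge c_1$.*

*Proof.* See Appendix A.2. ∎

On $\mathcal P(\lambda,B)$ we have $v_B=v^*$. So, for fixed $B\ge B_0$ and $N_0\ge11$, and $n\ge d\to\infty$, the variance $v_B$ is attainable uniformly over designs and distributions **if and only if $n/d^{3/2}\to\infty$**. The next corollary covers all sizes of weights.

**Corollary 4.1.** *Fix $N_0\ge11$ and $0<\lambda\le\lambda_0$. For $B_0\le B\le\infty$, put $n^*=d^{3/2}\min(B,\sqrt d)$. Every design satisfying Assumption 3.1 has $\mathcal R(\lambda,B)\le Cn^*/n$, where $C=C(N_0,\lambda)$. For large $d$, some such design with $n=\lfloor c_0n^*\rfloor$ has $\mathcal R(\lambda,B)\ge c_1$.*

*Proof.* By (1), $B$ may be replaced by $\min(B,2N_0\sqrt D/\lambda)$. Apply Theorem 4.1(2) with $2N_0/\lambda$ in place of $N_0$, or use $\hat p$ if $\varepsilon>c$. The lower bound is Theorem 4.2(2) applied to $\min(B,\sqrt d)$. ∎

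## 5. Test Statistic

Suppose a fixed number $r$ of effects are of interest, collected in a vector $\mathbf p$, while all $d$ variables are used for weighting. Compute $\tilde{\mathbf p}$ componentwise. Let $\hat\xi_i\in\mathbb R^r$ collect the corresponding values of $(w_i^0+\hat u_i)^\top\hat Y_i$, and put $\tilde{\mathbf V}=n^{-1}\sum_i\hat\xi_i\hat\xi_i^\top$. Let $\mathbf A$ have the $r$ vectors $a$ as columns, and put $\mathbf V^*=\mathbf A^\top J^{-1}\mathbf A$.

**Theorem 5.1.** *Fix $N_0$, $\lambda>0$ and $r$. Suppose Assumption 3.1 holds, $P\in\mathcal P(\lambda,B)$ for each of the $r$ effects, and $\varepsilon\to0$. Then*
$$\sqrt n\,(\mathbf V^*)^{-1/2}(\tilde{\mathbf p}-\mathbf p)\xrightarrow{d}N(0,I_r)\qquad\text{and}\qquad\tilde{\mathbf V}-\mathbf V^*\xrightarrow{P}0.$$

*Proof.* Let $\xi_i$ collect the values $w_i^{*\top}Y_i$. These vectors are independent and centered, with average covariance $\mathbf V^*$. Since $J\preceq I/\lambda$, we have $2\lambda I\preceq\mathbf V^*\preceq rN_0I$. Also $\max_i|\xi_i|^2\le CB^2D=o(n)$. Lindeberg's theorem and Theorem 4.1(2) give the first claim.

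Chebyshev's inequality gives $n^{-1}\sum_i\xi_i\xi_i^\top-\mathbf V^*\to0$ in probability. By (4), (6) and (12) below, $n^{-1}\sum_i|\hat\xi_i-\xi_i|^2\to0$ in probability. The second claim follows. ∎

Under $H_0:\mathbf p=\frac12\mathbf 1_r$, the Wald-type statistic $n(\tilde{\mathbf p}-\frac12\mathbf 1_r)^\top\tilde{\mathbf V}^{-1}(\tilde{\mathbf p}-\frac12\mathbf 1_r)$ is therefore asymptotically $\chi^2_r$. By (2), $\mathbf V^*$ is at most the available-case covariance matrix in the positive semidefinite order. The noncentrality is thus at least that of the Wald-type test of [5] for the same effects, in every direction.

## 6. Discussion

The correlation-based weighting suggested in [5] can be learned at a cost that does not depend on the number of missing patterns. The required sample size has order $d^{3/2}$ for bounded weights. It rises to $d^2$ when a few subjects may carry arbitrarily large weights.

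The benchmark is the best weighting that is linear in the rank scores, and the nonlinear efficiency bound can be smaller. The procedure needs $B$ as an input, and also $\lambda$ for the faster rate. The rate in Theorem 4.1(1) is not shown to be sharp, although its threshold is. The constants have not been optimized and no simulations are reported, so the results do not establish an advantage in samples as small as that analyzed in [5]. Designs without pairwise overlap and informative missingness are not covered.

## References

1. E. Brunner, U. Munzel, The nonparametric Behrens–Fisher problem: asymptotic theory and a small-sample approximation, *Biom. J.* 42 (2000).
2. E. Brunner, U. Munzel, M. L. Puri, The multivariate nonparametric Behrens–Fisher problem, *J. Statist. Plann. Inference* 108 (2002).
3. F. Konietschke, S. W. Harrar, K. Lange, E. Brunner, Ranking procedures for matched pairs with missing data, *Comput. Statist. Data Anal.* 56 (2012).
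4. Y. Fong, Y. Huang, M. P. Lemos, M. J. McElrath, Rank-based two-sample tests for paired data with missing values, *Biostatistics* 19 (2018).
5. Y. Cui, S. W. Harrar, Nonparametric methods for complex multivariate data: asymptotics and small sample approximations, arXiv:2112.00106.
6. D. Dobler, J.-T. Kuhn, L. Amro, P. Sattler, Quasi-randomization inference for multivariate Mann–Whitney effects, arXiv:2609.07435.
7. H. O. Hartley, R. R. Hocking, The analysis of incomplete data, *Biometrics* 27 (1971).
8. D. Schaden, E. Ullmann, Asymptotic analysis of multilevel best linear unbiased estimators, arXiv:2012.03658.
9. J. M. Robins, A. Rotnitzky, L. P. Zhao, Estimation of regression coefficients when some regressors are not always observed, *J. Amer. Statist. Assoc.* 89 (1994).
10. T. B. Berrett, Efficient estimation with incomplete data via generalised ANOVA decompositions, arXiv:2409.05729.
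11. Q. Xu, L. Testa, J. Lei, K. Roeder, Towards efficient inference under nonmonotone missingness with general imputation, arXiv:2509.24158.
12. A. Zhang, L. D. Brown, T. T. Cai, Semi-supervised inference: general theory and estimation of means, *Ann. Statist.* 47 (2019).
13. B. M. Risebrow, T. B. Berrett, Semi-supervised linear regression with missing covariates, arXiv:2602.13729.
14. A. Ayme, C. Boyer, A. Dieuleveut, E. Scornet, Minimax rate of consistency for linear models with missing values, arXiv:2202.01463.
15. A. Schick, On asymptotically efficient estimation in semiparametric models, *Ann. Statist.* 14 (1986).
16. S. Lacoste-Julien, M. Schmidt, F. Bach, A simpler approach to obtaining an O(1/t) convergence rate for the projected stochastic subgradient method, arXiv:1212.2002.
17. P. Massart, The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality, *Ann. Probab.* 18 (1990).
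18. R. D. Gill, B. Y. Levit, Applications of the van Trees inequality: a Bayesian Cramér–Rao bound, *Bernoulli* 1 (1995).
19. K. R. Davidson, S. J. Szarek, Local operator theory, random matrices and Banach spaces, in: *Handbook of the Geometry of Banach Spaces*, Vol. I, 2001.

## Appendix

### A.1 Proof of Theorem 4.1

For arrays on $U$ and a positive semidefinite matrix $M$, write $\langle x,y\rangle_{U,M}=|U|^{-1}\sum_{i\in U}x_i^\top My_i$, with seminorm $\|\cdot\|_{U,M}$. We omit $M$ when it is the identity. Let $u$ attain $v_B$ in part 1, and let $u=u^*$ in part 2. Since $v(u)\le v(0)\le N_0$, both $\|w^0\|_{U,\Sigma}$ and $\|u\|_{U,\Sigma}$ are at most $C$ whenever $|U|\ge n/3$. We use $B^2D/n\le N_0\varepsilon$ throughout. Taking $c$ small makes $\varepsilon\le1$ and $n$ large. Steps 1–3 apply to either run.

**Step 1. Sampling bounds.** In a random set of at least $n/5$ subjects, the number observing a given coordinate has mean at least $n/(5N_0)$ and variance at most its mean. By Chebyshev's inequality,
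$$\Pr(\text{the pilot sample or $H$ is not regular})\le CD/n.\tag{4}$$

Let $x$ be a centered array on a regular set $U$, and let $U'\subseteq U$ be uniformly random of fixed size at least $n/3$. Suppose $m_k$ members of $U$ and $m_k'$ members of $U'$ observe coordinate $k$, and let $\bar x_k$ be the mean over the latter. The variance formula for simple random sampling gives $E(m_k'\bar x_k^2\mid m_k')\le m_k^{-1}\sum_{i\in U}x_{ik}^2$. Summing over $k$ and using $\Sigma\preceq DI$, we get
$$E\|x-P_{U'}x\|^2_{U',\Sigma}\le CD\|x\|_U^2/n.\tag{5}$$

Let $\Delta_j$ be the supremum of $|\hat Y_{ij}-Y_{ij}|$ over all possible values of $X_{ij}$, and put $\Delta^2=\sum_j\Delta_j^2$. Since $\int F\,dG+\int G\,dF=1$ for normalized distribution functions, $\Delta_j\le2\|\hat F_{j'}-F_{j'}\|_\infty+\|\hat F_j-F_j\|_\infty$. For a sample of size $m$, $\Pr(\|\hat F-F\|_\infty>s)\le2e^{-2ms^2}$ by [17]. Hence, when the pilot sample is regular,
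$$E(\Delta_j^2\mid\text{order})\le C/n,\qquad B^2E(\Delta^2\mid\text{order})\le C\varepsilon.\tag{6}$$

Let $\tilde\Sigma=E(\hat Y\hat Y^\top\mid\text{pilot})$ for a new subject, with columns $\tilde\sigma_j$. Replacing estimated scores by true ones changes $\hat\sigma_{jk}-\tilde\sigma_{jk}$ by at most $2(\Delta_j+\Delta_k)$. With true scores and $m$ pilot subjects observing the pair, the mean squared error is at most $2/(m+1)$. The count $m$ is hypergeometric, so Vandermonde's identity gives
$$E\frac1{m+1}\le\frac{n+1}{(\lfloor n/4\rfloor+1)(n_{jk}+1)}\le\frac4{n_{jk}}.$$
By Assumption 3.1,
$$E\Big[1(\text{pilot regular})\sum_{j,k:\,n_{jk}>0}(\hat\sigma_{jk}-\tilde\sigma_{jk})^2\Big]\le CD^2/n.\tag{7}$$

**Step 2. One update.** Let $\mathcal F_t$ be generated by the identities and data of the pilot sample and the first $t$ removed subjects. Let $\mathcal E_t\in\mathcal F_t$ be the event that the pilot sample and $U_t$ are regular. These events decrease in $t$. Write $E_t(\cdot)=E(1_{\mathcal E_t}\,\cdot)$, and put
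$$y^t=P_{U_t}u,\qquad x^t=u^t-y^t,$$
$$s_t=E_t\|x^t\|^2_{U_t},\qquad z_t=E_t\|x^t\|^2_{U_t,\Sigma},\qquad\phi_t=E_t\langle w^0+u^t,x^t\rangle_{U_t,\Sigma}.$$

On a regular set, $P_U$ multiplies the largest length in an array by at most $1+10N_0$. So on $\mathcal E_t$ we have $|y_i^t|\le11N_0B$, and $|u_i^t|$, $|w_i|$ and $|x_i^t|$ are at most $CB$. By (5) and (6),
$$E\|y^t-u\|^2_{U_t,\Sigma}\le C\varepsilon,\qquad E\|w^0+y^t\|^2_{U_t,\Sigma}\le C,\qquad E_t\|w\|^2_{U_t,\tilde\Sigma}\le C(1+z_t).\tag{8}$$
Both projections in the update are contractions, and $y^{t+1}=P_{U_{t+1}}y^t$. Thus, on $\mathcal E_t$,
$$\|x^{t+1}\|^2_{U_{t+1}}\le\|x^t\|^2_{U_{t+1}}-2\eta_t\langle g,x^t\rangle_{U_{t+1}}+2\eta_t^2\|g\|^2_{U_t}.\tag{9}$$

Given $\mathcal F_t$, the subject $I$ is uniform on $U_t$ and has fresh data. The first term on the right of (9) therefore has $E_t$-mean $s_t$. For the other terms we drop the index $t$.

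For any vectors $f_j$, the array with entries $w_i^\top\Omega_jf_j$, $j\in S_i$, has squared norm
$$\sum_jf_j^\top\Omega_j\Gamma_j\Omega_jf_j\le\frac1{4h}\sum_{j,k:\,n_{jk}>0}f_{jk}^2.\tag{10}$$
This holds because $s/(s+h)^2\le1/(4h)$, and row $k$ of $\Gamma_j$ vanishes when $n_{jk}=0$. From (3),
$$E(g_{ij}\mid\mathcal F_t)=w_i^\top\Omega_j(\Gamma_j\tilde\sigma_j+h\hat\sigma_j)=(\tilde\Sigma w_i)_j+b_{ij},\qquad b_{ij}=hw_i^\top\Omega_j(\hat\sigma_j-\tilde\sigma_j).$$
Inequality (10) is deterministic, so it applies although $w$ depends on $\hat\sigma_j$. With (7) it gives $E_t\|b\|_U^2\le ChD^2/n=C\varepsilon$.

Split $g=g'+g''$ according to the two terms in the braces of (3). By (10),
$$E(\|g'\|_U^2\mid\mathcal F_t)\le CDB^2h^{-1}\|w\|^2_{U,\tilde\Sigma}=Cn\varepsilon\|w\|^2_{U,\tilde\Sigma}.$$
Since $h^2\Omega_j\Gamma_j\Omega_j\preceq\Gamma_j$ and $(w_i^\top\tilde\sigma_j)^2\le w_i^\top\tilde\Sigma w_i$, we also have $\|g''\|_U^2\le2\|b\|_U^2+2D\|w\|^2_{U,\tilde\Sigma}$. Hence $E_t\|g\|_U^2\le Cn\varepsilon(1+z_t)$.

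Next we replace $U_{t+1}$ by $U_t$ in the inner product in (9). For $g''$, which is $\mathcal F_t$-measurable, the conditional mean is unchanged. For $g'$ we have $|g_i'|\le CBD|w_I^\top\hat Y_I|$ for all $i$. The conditional mean therefore changes by at most $CB^2Dn^{-1}\|w\|_{U,\tilde\Sigma}\le C\varepsilon\|w\|_{U,\tilde\Sigma}$.

Finally, $|\hat Y-Y|\le\Delta$ and $w=w^0+y+x$ give
$$|\langle w,x\rangle_{U,\tilde\Sigma}-\langle w,x\rangle_{U,\Sigma}|\le\Delta\|w^0+y\|_{U,\Sigma}\|x\|_U+CB\Delta\|x\|_{U,\Sigma}+CB^2\Delta^2.$$
The array $y$ depends only on the order, so (6), (8) and the Cauchy–Schwarz inequality control the right side. Collecting these bounds in (9), we obtain
$$s_{t+1}\le s_t-2\eta_t\phi_t+C\eta_t\big\{\varepsilon+\sqrt{\varepsilon(s_t+z_t)}\big\}+C\eta_t^2n\varepsilon(1+z_t).\tag{11}$$

**Step 3. Solving the recursion.** Put $\bar z=\sum_t\alpha_tz_t$ and $\bar\phi=\sum_t\alpha_t\phi_t$. Note that $n/5\le T\le n$ and $\eta_tn\varepsilon\le4\sqrt\varepsilon$.

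*Part 2.* Since $x^t$ is centered, (2) gives $\langle w^*,x^t\rangle_{U_t,\Sigma}=0$. By (8), $\phi_t\ge z_t-C\sqrt{\varepsilon z_t}$. Also $\lambda s_t\le z_t$ and $z_0\le C$. For small $\varepsilon$, (11) yields
$$s_{t+1}\le s_t-\eta_tz_t+C\eta_t\varepsilon+C\eta_t^2n\varepsilon.$$
Multiply by $\gamma_t/\eta_t$ and use $z_t\ge\frac12z_t+\frac12\lambda s_t$ to get
$$\tfrac12\gamma_tz_t\le\tfrac14(\gamma_{t-1}\gamma_ts_t-\gamma_t\gamma_{t+1}s_{t+1})+C\gamma_t\varepsilon+Cn\varepsilon.$$
The sum telescopes. Since $\gamma_{-1}\gamma_0\le n^2\varepsilon$ and $\sum_t\gamma_t\ge n^2/C$, we find $\bar z\le C\varepsilon$.

On $\mathcal E_T$ we have $\hat u-u=\sum_t\alpha_tP_Hx^t+(P_Hu-u)$. Given $\mathcal F_t$, the set $H$ is uniform in $U_t$. By convexity, (4) and (5),
$$E\|\hat u-u^*\|^2_{H,\Sigma}\le C\varepsilon.\tag{12}$$

*Part 1.* Here $s_t\le C$, $\eta_t=4/(n\sqrt\varepsilon)$ and $\alpha_t=1/T$. Summing (11) gives $\bar\phi\le C\sqrt\varepsilon(1+\bar z)$. By (8), $\bar\phi\ge\bar z/2-C$. For small $\varepsilon$ it follows that $\bar z\le C$ and $\bar\phi\le C\sqrt\varepsilon$.

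The function $\Phi_H(x)=\langle w^0+x,x-u\rangle_{H,\Sigma}$ is convex, and satisfies $\Phi_H\ge-C$ and $\Phi_H(0)\le C$. By (5), $E_t\Phi_H(P_Hu^t)\le\phi_t+C\sqrt{\varepsilon(1+z_t)}$. Hence
$$E\Phi_H(\hat u)\le\sum_t\alpha_tE_t\Phi_H(P_Hu^t)+C\Pr(\mathcal E_T^c)\le C\sqrt\varepsilon.\tag{13}$$

**Step 4. Mean squared error.** Summing over the two halves $H$, write
$$\tilde p-p=L(u)+R+\sum_H(Q_H+Q_H'),$$
$$Q_H=\frac1n\sum_{i\in H}(\hat u_i-u_i)^\top Y_i,\qquad Q_H'=\frac1n\sum_{i\in H}\hat u_i^\top(\hat Y_i-Y_i).$$
Given the order and the data outside $H$, both are sums of independent terms. Both have mean zero, the second because $\hat u$ is centered. This proves $E\tilde p=E\hat p$. With $k_H=|H|/n$,
$$nEQ_H^2=k_HE\|\hat u-u\|^2_{H,\Sigma},\qquad nE\{L(u)Q_H\}=k_HE\langle w^0+u,\hat u-u\rangle_{H,\Sigma},\qquad nEQ_H'^2\le C\varepsilon.$$
It follows that
$$nE\Big\{L(u)+\sum_HQ_H\Big\}^2\le v(u)+2\sum_Hk_HE\Phi_H(\hat u).$$
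Part 1 now follows from (13), Proposition 3.1 and the triangle inequality.

In part 2, (12) gives the second assertion. For the first, it remains to bound the cross terms with $L(u^*)$. The term with $R$ is covered by Proposition 3.1. The two terms with $Q_H$ sum to zero by (2), because $\sum_{i=1}^n(\hat u_i-u_i^*)=0$.

For the last term, let $M=E\{Y(\hat Y-Y)^\top\mid\text{pilot}\}$ if the pilot sample is regular, and $M=0$ otherwise. Since $\hat F_j$ is unbiased and $EY=0$, we have $E(M\mid\text{order})=0$. Therefore
$$nE\{L(u^*)Q_H'\}=E\,\frac1n\sum_{i\in H}w_i^{*\top}M\hat u_i=E\,\frac1n\sum_{i\in H}w_i^{*\top}M(\hat u_i-u_i^*).$$
As $|w^\top Mx|\le\Delta(w^\top\Sigma w)^{1/2}|x|$, this is at most $C\varepsilon$ by (6), (12) and $\Sigma\succeq\lambda I$. ∎

### A.2 Proof of Theorem 4.2

All constants in this section are absolute. Take $l=1$. Estimators may be assumed to take values in $[0,1]$.

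We use the van Trees inequality [18] in the following form. Suppose the parameters $\vartheta_j$ of a smooth model have independent priors with density $\tau^{-1}\cos^2\{\pi x/(2\tau)\}$ on $[-\tau,\tau]$. If the information matrix is diagonal with entries at most $I_j$, then the Bayes quadratic risk for $\sum_jb_j\vartheta_j$ is at least $\sum_jb_j^2/(I_j+\pi^2/\tau^2)$.

**Step 1. The family and the design.** For part 1, put
$$K=\ell=2\lfloor\sqrt{d/24}\rfloor,\qquad q=d-1-3K\ell,\qquad m=\lfloor n/(4K)\rfloor,\qquad N=2Km.$$
For large $d$ we have $q\ge\max(K,d/3)$, $n/4\le N\le n/2$ and $n\le8\ell m$.

Let $\Lambda$ be a fair sign, and let $Z$ be independent of it and uniform on $[-\sqrt3,\sqrt3]^q$. Put $\sigma_g=(-1)^g$ and $\psi(x)=\sin(4x)/4$. The parameters are $|\theta|\le\frac14$ and a $K\times q$ matrix $\beta$ with rows $\beta_k^\top$. Given $(\Lambda,Z)$, draw independent signs $W_1,W_2,A_1,\dots,A_K$ with
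$$E(W_g\mid\Lambda,Z)=\tfrac12\Lambda+\sigma_g\theta,\qquad E(A_k\mid\Lambda,Z)=\tfrac12\Lambda+\psi(\beta_k^\top Z).$$

Each $A_k$ is hidden by an approximate form of additive secret sharing. Let $M_k,M_k'$ be independent masks with density $f(x)=\cos^2(\pi x/2)$ on $[-1,1]$. A *block* of even length at level $T$ is obtained by adding $T$ to every entry of an independent, uniformly random sign vector with sum zero. The mean of the block is $T$. For each $k$ form three blocks of length $\ell$, said to be of classes 1, 2 and 3, at the levels
$$M_k,\qquad M_k',\qquad A_k/\sqrt\ell-M_k-M_k'.$$

Variable 1 is the pair $(W_1,W_2)$. Its scores are $(W_g-EW_g)/4$, and $p=(1+\theta)/2$. The other $d-1$ variables take the entries of $Z$ and of the blocks under the first treatment. These lie in $[-4,4]$. Their partners are independent and uniform on $[-5,5]$, so their scores are their centered values divided by 10. The scores of the partners are independent of everything else. Each has variance at least $1/20$, since before centering it takes each of the values 0 and 1 with probability at least $1/10$.

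For each $(g,k)$, let $m$ *special* subjects observe $W_g$, $Z$ and the three blocks with index $k$. Divide the other, *common*, subjects as evenly as possible into three types. Type $s$ observes everything except the blocks of class $s$. Every pair of coordinates is then observed by at least $\lfloor n/6\rfloor$ subjects, so Assumption 3.1 holds.

**Step 2. If $\|\beta\|_{\rm op}\le1$, the law belongs to $\mathcal P(\lambda_0,B_0)$.** Let $F$ be a linear form with coefficients $z$ on $Z$ and $y$ on $W_1,W_2$ and the blocks. Let $y_{ks}$ be $\ell^{-1/2}$ times the sum of the coefficients in block $(k,s)$. The levels with index $k$ contribute
$$y_{k3}A_k+\sqrt\ell\,\{(y_{k1}-y_{k3})M_k+(y_{k2}-y_{k3})M_k'\}.$$
The sign vector of a block contributes variance at least the squared length of the centered coefficients of that block. All these variables are independent given $(\Lambda,Z)$. Hence $\operatorname{Var}(F\mid\Lambda,Z)\ge c|y|^2$.

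The function $\sum_ky_{k3}\psi(\beta_k^\top Z)$ is $|y|$-Lipschitz in $Z$. The Poincaré inequality on the cube, with constant $12/\pi^2$, bounds its variance by $2|y|^2$. Thus $\operatorname{Var}E(F\mid\Lambda,Z)\ge\frac12|z|^2-2|y|^2$. The two bounds give $\Sigma\succeq\lambda_0I$.

Both $\Sigma$ and the design are invariant under exchanging the coordinates of $W_1$ and $W_2$. This exchange sends $a$ to $-a$, and hence $\nu$ to $-\nu$. So $\nu$ vanishes on all other coordinates, and Proposition 3.1(2) gives $|u_i^*|\le B_0$.

**Step 3. Information when $\beta$ is unknown.** Let $\zeta\le1/16$ be a small constant. Give the entries of $\beta$ independent $N(0,\delta^2)$ priors, and put
$$\delta^2=\frac\zeta{q+m},\qquad\omega=q\delta^2\le\zeta.$$
Then $E(\beta_k^\top Z)^2=\omega$ and $E(\beta_k^\top Z)^4\le C\omega^2$. A standard Gaussian $K\times q$ matrix has norm above $\sqrt K+\sqrt q+s$ with probability at most $e^{-s^2/2}$ [19]. Hence
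$$\Pr(\|\beta\|_{\rm op}>1)\le e^{-2q}.\tag{14}$$

We give the statistician the following data, from which the actual observations can be simulated.

- A special subject reports $(W_g,A_k,Z)$.
- A common subject reports $(\Lambda,Z,W_1,W_2)$ and all the variables $A_k/\sqrt\ell-M_k$.

For type 2 the simulation uses the exchangeability of $M_k$ and $M_k'$.

Let $A$ be a sign with mean in $[-\frac34,\frac34]$, and put $f_\pm=f(\cdot\mp\ell^{-1/2})$. The information about that mean in $A/\sqrt\ell-M_k$ is at most
$$2\int\frac{(f_+-f_-)^2}{f_++f_-}\le4\int\big(\sqrt{f_+}-\sqrt{f_-}\big)^2\le\frac C\ell,\tag{15}$$
because $\sqrt f$ is Lipschitz with compact support.

For a special subject, write $\psi$ for $\psi(\beta_k^\top Z)$. Then $\Pr(W_g=x,A_k=y\mid Z)=\varpi/4$, where
$$\varpi=(1+\sigma_g\theta x)(1+\psi y)+xy/4\ge5/16.$$
The score for $\theta$ is $s=\sigma_gx(1+\psi y)/\varpi$, and $\partial s/\partial\psi=\sigma_g/(4\varpi^2)$. Put $\kappa=4/15$. At $\theta=0$,
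$$E(s^2\mid\beta,Z)=\frac12\sum_{y=\pm1}\frac{(1+\psi y)^3}{(1+\psi y)^2-1/16}=\frac{16}{15}+\frac{19}{15}\kappa^2\psi^2+O(\psi^4).$$
After averaging over $g$, this information is smooth and even in $\theta$.

Let $S$ be the total score for $\theta$ when $\beta$ is known. The part of $S$ coming from the common subjects does not involve $\beta$. Let $I_c$ be its variance. Then
$$ES^2\le I_c+N\big\{\tfrac{16}{15}+\tfrac{19}{15}\kappa^2\omega+C(\theta^2+\omega^2)\big\}.$$

When $\beta$ is integrated out, the score becomes $E(S\mid\text{data})$. Its variance $\mathcal I(\theta)$ is at most $E(S+G)^2$ for any $G$ with $E(G\mid\text{data})=0$. Let $\mathcal I_k$ be the set of special subjects with index $k$, and let $\sigma_i$ be the sign $\sigma_g$ of subject $i$. With $\mathcal L$ the likelihood, take
$$H_k=\kappa\sum_{i\in\mathcal I_k}\sigma_iZ_i,\qquad G=\sum_kH_k^\top(\delta^2\nabla_{\beta_k}\log\mathcal L-\beta_k).$$
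Integration by parts in $\beta$ gives $E(G\mid\text{data})=0$ and $E(SG)=-\delta^2\sum_kE(H_k^\top\nabla_{\beta_k}S)$. Here
$$\nabla_{\beta_k}S=\sum_{i\in\mathcal I_k}\sigma_iZ_i\,\frac{\psi'(\beta_k^\top Z_i)}{4\varpi_i^2}.$$
Given $(\beta,Z_i)$, the fraction has mean $\kappa+O(|\theta|+|\beta_k^\top Z_i|)$. Products involving two different subjects have mean zero, because $EZ=0$. Since $E|Z|^2=q$ and $|Z|^2\le3q$,
$$E(SG)=-N\omega\{\kappa^2+O(|\theta|+\sqrt\omega)\}.$$

Now condition on $\beta$, on all $Z_i$, and on the reported $\Lambda_i$. Then $\sum_kH_k^\top\nabla_{\beta_k}\log\mathcal L$ is a sum of independent centered terms indexed by pairs $(i,k)$.

- For $i\in\mathcal I_k$ the variance is at most $C(H_k^\top Z_i)^2$, which has mean at most $Cq(q+m)$.
- For a common subject, (15) bounds the variance by $C(H_k^\top Z_i)^2/\ell$, which has mean at most $Cmq/\ell$.

The cross term with $\sum_kH_k^\top\beta_k$ vanishes. Using $n\le8\ell m$, we get
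$$EG^2\le\delta^2\kappa^2Nq+C\delta^4Nq(q+m)=N\omega(\kappa^2+C\zeta).$$
Adding the three expressions gives
$$\mathcal I(\theta)\le I_c+N\big\{\tfrac{16}{15}+\tfrac4{15}\kappa^2\omega+C(\theta^2+\omega\sqrt\zeta)\big\}.\tag{16}$$

**Step 4. Proof of part 1.** Here $I_c=(n-N)\{\frac83+O(\theta^2)\}$. Define $J_0$ by $nJ_0=\frac83(n-N)+\frac{16}{15}N$. Take $\tau=N^{-1/4}$, and let $\mathbb E$ include averaging over the priors. By (16) and the van Trees inequality,
$$4n\,\mathbb E(\check p-p)^2\ge\frac1{J_0}-\frac4{15}\cdot\frac{N\kappa^2\omega}{nJ_0^2}-C(\omega\sqrt\zeta+n^{-1/2}).\tag{17}$$

We compare this with a weighting that knows $\beta$. For a special subject put
$$e_i=\sigma_g\{W_g-\tfrac14(A_k-\beta_k^\top Z)\},$$
which is linear in the observed coordinates. We have $\operatorname{Cov}(W_g,A_k)=\frac14$, $\operatorname{Cov}(W_g,Z)=0$ and $\mathbb E(A_k-\beta_k^\top Z)^2=1-\omega+O(\omega^2)$. With variances taken at fixed parameters,
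$$\mathbb E\operatorname{Var}e_i\le\tfrac{15}{16}-\tfrac1{16}\omega+C\omega^2.\tag{18}$$
Let
$$O=\frac1{2nJ_0}\Big\{\frac43\sum_{\rm common}(W_{i2}-W_{i1})+\frac{16}{15}\sum_{\rm special}e_i\Big\}.$$
Summed over subjects, its coefficients are $\sigma_g/4$ on $W_g$ and zero elsewhere. Hence $v^*\le n\operatorname{Var}O$. By (18) and $\operatorname{Var}(W_2-W_1)\le\frac32$,
$$4n\,\mathbb E\operatorname{Var}O\le\frac1{J_0}-\frac{N\kappa^2\omega}{nJ_0^2}+C\omega^2.$$

Subtract this from (17) and fix $\zeta$ small. The prior mean of $nE(\check p-p)^2-n\operatorname{Var}O$ is then at least $c\omega-Cn^{-1/2}$. By (14), the parameters with $\|\beta\|_{\rm op}>1$ contribute at most $ne^{-2q}$ to it. Now $\omega$ has order $\min(1,d^{3/2}/n)$, and $d\le n\le c_0d^3$. For small $c_0$ and large $d_0$, both error terms are at most $c\omega/4$. Step 2 completes the proof of part 1.

**Step 5. Proof of part 2.** We now hide $W_1$ and $W_2$ as well. For a small constant $c_2$ and a large constant $\rho$, put
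$$\ell_0=2\lfloor c_2B^2\rfloor,\qquad K=\Big\lfloor\sqrt{\tfrac d{14\ell_0}}\Big\rfloor,\qquad\ell=K\ell_0,$$
$$q=d-1-3K\ell-4\ell_0,\qquad m=\Big\lfloor\frac{\rho n}{2\ell}\Big\rfloor,\qquad N=2Km.$$
Given $\rho$ and $c_2$, take $B_0$ and $d_0$ large and $c_0$ small. Then $q\ge\max(K,d/3)$, $N\le n/2$, $n\le8\ell m$ and $c\sqrt d\le m\le q$. In particular,
$$\zeta/2\le\omega\le\zeta,\qquad1/\rho\le n/(N\ell_0)\le2/\rho.$$

*The modified family.* Add four blocks of length $\ell_0$. Their levels are new masks $M_0$ and $M_0'$, of classes 1 and 2, and $T_g=W_g/\sqrt{\ell_0}-M_0-M_0'$ for $g=1,2$, of class 3. Variable 1 is now a pair of signs $(W_1^*,W_2^*)$, also assigned to class 3. Given everything else, they are independent with means $\sigma_g\mu+bT_g$. Here $|\mu|\le\frac14$ is a new parameter and $0<b\le\frac1{12}$ is a constant. Thus
$$p=\tfrac12\big(1+\mu+b\theta/\sqrt{\ell_0}\big).$$

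*The modified design.* In place of $W_g$, a special subject observes the blocks at levels $M_0$, $M_0'$ and $T_g$, which determine $W_g$ linearly. For each $g,s\in\{1,2\}$, let $\lfloor n/10\rfloor$ common subjects observe everything except class $s$, the sign $W_{3-g}^*$ and the block at level $T_{3-g}$. Let $n'$ be the total number of these subjects. The remaining common subjects observe everything except class 3. Each pair of coordinates is observed together either never or by at least $n/11$ subjects, so Assumption 3.1 holds.

*Membership.* Suppose $\|\beta\|_{\rm op}\le1$. Step 2 applies to forms $F$ not involving the $W_g^*$. Indeed, the four new levels contribute
$$y_1W_1+y_2W_2+\sqrt{\ell_0}\,\{(y_0-y_1-y_2)M_0+(y_0'-y_1-y_2)M_0'\},$$
where $y_0,y_0',y_1,y_2$ are the normalized block sums. Conditioning on all other variables and using the triangle inequality give
$$\operatorname{Var}(F+x_1W_1^*+x_2W_2^*)\ge\max\{\tfrac34|x|^2,\ \tfrac12\operatorname{Var}F-2|x|^2\}.$$
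So $\Sigma\succeq\lambda_0I$, after decreasing $\lambda_0$ if necessary.

Both $\Sigma$ and the design are invariant under exchanging the two signs $W_g^*$ together with the two blocks at levels $T_g$. Hence $\nu$ has at most $2+2\ell_0$ nonzero entries. By Proposition 3.1(2), $|u_i^*|\le C\sqrt{\ell_0}\le B$ for small $c_2$.

*Information.* Common subjects no longer report $W_1,W_2$. Instead, each of the $n'$ subjects above reports $M_0'$, $W_g/\sqrt{\ell_0}-M_0$ and $W_g^*$. Step 3 is unchanged, and (15) gives $I_c\le Cn/\ell_0\le CN/\rho$. Give $\theta$ and $\mu$ independent priors with $\tau=N^{-1/4}$. By (16),
$$\frac N{\sup_\theta\mathcal I(\theta)+\pi^2/\tau^2}\ge\frac{15}{16}-\frac\omega{60}-C\big(\omega\sqrt\zeta+\rho^{-1}+N^{-1/2}\big).$$
The parameter $\mu$ enters only the conditional laws of the $W_g^*$, so the information matrix is diagonal. Put $\chi_0=b^2ET_g^2$, which does not depend on the parameters. The information about $\mu$ is
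$$n'E\{1-(\sigma_g\mu+bT_g)^2\}^{-1}\le n'\{1+\chi_0+C(b^4+\tau^2)\}.$$

*Comparison.* Let $\hat\mu$ be the mean of $\sigma_g(W_g^*-bT_g)$ over the $n'$ subjects, so that $n'\operatorname{Var}\hat\mu\le1-\chi_0+C\tau^2$. Let $\hat\theta$ be the mean of the $e_i$ over the special subjects, and put $O=\frac12(\hat\mu+b\hat\theta/\sqrt{\ell_0})$. Its summed coefficients are $\sigma_g/4$ on $W_g^*$ and zero elsewhere, so again $v^*\le n\operatorname{Var}O$. The van Trees inequality and (18) give
$$4n\,\mathbb E\{(\check p-p)^2-\operatorname{Var}O\}\ge\frac{b^2n}{N\ell_0}\Big\{\frac{11}{240}\omega-C\big(\omega\sqrt\zeta+\rho^{-1}+N^{-1/2}\big)\Big\}-C(b^4+N^{-1/2}).$$
Choose $\zeta$ small, then $\rho$ large, then $b$ small, and finally $d_0$ large. The right side is then at least a positive absolute constant. By (14), the parameters with $\|\beta\|_{\rm op}>1$ contribute at most $4d^2e^{-2d/3}$. This proves part 2. ∎
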